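# Worst-Case Length of the Regularization Path of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Support Vector Machine (SVM) divides its $N$ training points into margin vectors, errors, and points that are not support vectors. This division, which we call a configuration, changes with the regularization parameter. In this paper we study how many nondegenerate configurations a single training set can go through. In dimension $N-1$ we show that a constant fraction of all the $3^N$ conceivable configurations can occur, and likewise a constant fraction of all the $2^N$ conceivable sets of support vectors. The previous lower bound for both counts was of order $2^{N/2}$.

For the linear SVM in fixed dimension $n\ge2$ we construct training sets with $\Omega(N^n)$ configurations. This order is optimal in the plane. It is optimal for every $n\ge 2$ if the count is averaged over a ratio of class costs ranging in $[1,2]$. For exactly equal costs and $n\ge3$ a gap smaller than a factor $N$ remains, and we bound the count by the size of a level in an arrangement of hyperplanes. If each point has its own cost, the maximum is $\Theta(N^{n+1})$.

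## 1 Introduction

Support Vector Machines (SVMs) classify points by means of a hyperplane which balances the width of the margin against the training errors (Cortes and Vapnik 1995). The balance is set by a regularization parameter $C$. Pontil and Verri (1998) showed that, degenerate cases aside, the values of $C$ fall into finitely many intervals, on each of which the margin vectors and the errors are fixed and the solution is an affine function of $C$. They also showed that in dimension $n$ there are at most $n+1$ margin vectors, and that the hyperplane does not move while this number is attained. They did not estimate the number of intervals.

That number measures the work needed to compute the SVM for all $C$. Hastie et al. (2004) gave an algorithm that visits the intervals one by one, and found in experiments that their number grows linearly with the size $N$ of the training set. Gärtner, Jaggi, and Maria (2012) proved that this can fail. They constructed $N=2n+2$ points in dimension $n$ with $\Omega(2^{N/2})$ intervals and as many sets of support vectors, while their planar example has linearly many intervals. To our knowledge these are the best published lower bounds. The obvious upper bounds are $3^N$ intervals and $2^N$ sets. For the Lasso, Mairal and Yu (2012) found the exact worst case, $(3^p+1)/2$ segments for $p$ variables. The known reduction from the Lasso to SVMs, however, does not carry one regularization path to the other (Jaggi 2013).

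Our aim is to find how the largest number of intervals depends on $N$ and $n$. The table collects the results. In the last four rows $n\ge2$ is fixed and the kernel is linear.

| Dimension | Costs of the errors | Largest number of nondegenerate intervals |
|---|---|---|
| $n\ge N-1$ | equal (standard SVM) | $\Theta(3^N)$ |
| $n=2$ | equal | $\Theta(N^2)$ |
| $n\ge3$ | equal | $\Omega(N^n)$ and $O(N^{n+1-c})$, with $c=c(n)>0$ |
| $n\ge2$ | one per class, count averaged over their ratio in $[1,2]$ | $\Theta(N^n)$ |
| $n\ge2$ | one per point | $\Theta(N^{n+1})$ |

The first row rests on a simulation. A feedforward network of saturating units with one input can be reproduced by a standard SVM with one training point per unit and two extra points, at any finite set of inputs satisfying a balance condition. We then design a network that satisfies this condition in a constant fraction of its states.

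Several ideas come from elsewhere. Tripling a path by traversing it forward, backward, and forward again is due to Mairal and Yu (2012). Xie and Seung (2003) used geometrically decreasing weights to make a symmetric network imitate a feedforward one. Our constructions in fixed dimension iterate a tent map, as in Telgarsky (2016). They are relatives of the deformed products of Amenta and Ziegler (1999) and, more closely, of the zonotopes with large planar sections of Rörig, Witte, and Ziegler (2009). The additional difficulty in the standard SVM is that all multipliers have the same upper bound and the two classes must carry the same total weight.

Section 2 contains the definitions and the background. Section 3 states and proves the results, and section 4 discusses them. A counting lemma is proved in the Appendix.

## 2 Theoretical overview

Here we fix the notation, define what is being counted, and collect the geometric facts needed later.

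### 2.1 Optimal separating hyperplane

Let $S$ be a set of points $x_i\in\mathbb R^n$ with labels $y_i\in\{-1,1\}$ and costs $\omega_i>0$, for $i=1,\dots,N$. For $C>0$ the optimal separating hyperplane $(w,b)$ solves

**Problem P1**

Minimize $\quad\frac12 w\cdot w+C\sum\omega_i\xi_i$

subject to $\quad y_i(w\cdot x_i+b)\ge1-\xi_i,\quad \xi_i\ge0,\quad i=1,\dots,N.$

The *standard* SVM has $\omega_i=1$ for all $i$. The SVM with *cost ratio* $\rho$ has $\omega_i=1$ on the positive class and $\omega_i=\rho$ on the negative class (see Bach, Heckerman, and Horvitz 2006). We write
$$F_i(w,b)=y_i(w\cdot x_i+b)-1.$$
The Kuhn-Tucker conditions are
$$w=\sum\alpha_iy_ix_i,\qquad \sum\alpha_iy_i=0,\qquad 0\le\alpha_i\le C\omega_i, \tag{1}$$
together with $\alpha_i=0$ when $F_i>0$ and $\alpha_i=C\omega_i$ when $F_i<0$. They are sufficient for optimality, and they hold for every solution $(w,b)$ of P1 paired with every solution $\alpha$ of its dual. The optimal $w$ is unique.

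### 2.2 Configurations

**Definition 1.** A *configuration* is a pair $(I,J)$ of disjoint sets of indexes. It is *realized* at $C$ if the points $x_i$, $i\in I$, are affinely independent and (1) has a solution for which, with some $b$,
$$\begin{array}{lll}
F_i=0, & 0<\alpha_i<C\omega_i & \text{for } i\in I,\\
F_i<0, & \alpha_i=C\omega_i & \text{for } i\in J,\\
F_i>0, & \alpha_i=0 & \text{otherwise.}
\end{array} \tag{2}$$
The points indexed by $I$ are the *margin vectors*, those indexed by $J$ are the *errors*, and together they are the *support vectors*.

Affine independence and the strict inequalities exclude degenerate cases. In particular $|I|\le n+1$.

The values of $C$ at which a given configuration is realized form an interval, since (1) and (2) are linear in $(w,b,\alpha,C)$. This interval is open. Indeed, if $I\neq\emptyset$, then $b$ and the $\alpha_i$, $i\in I$, solve the square linear system
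$$F_i=0\quad(i\in I),\qquad \sum\alpha_iy_i=0. \tag{3}$$
A solution of the associated homogeneous system has $w\cdot w=0$, and therefore vanishes by affine independence. So (3) is nonsingular and its solution depends continuously on $C$. If $I=\emptyset$, it suffices to keep $b$ fixed.

Different configurations have disjoint intervals. For if $(I,J)$ is realized at $C$, the signs of the $F_i$ determine every dual solution outside $I$, and then (1) determines it on $I$. Thus $\alpha$ is unique, and $(I,J)$ can be read from it. On the intervals of different configurations, $\alpha$ is given by different affine functions of $C$.

**Definition 2.** $L(S,\omega)$ is the number of configurations realized at some $C>0$. For cost ratio $\rho$ we denote it by $L_\rho(S)$. Thus $L_1(S)$ refers to the standard SVM.

### 2.3 Arrangements of hyperplanes

Put $d=n+1$. The equations $F_i=0$ define $N$ hyperplanes in the space $\mathbb R^d$ of pairs $(w,b)$. A *face* of this arrangement is a nonempty set on which the $F_i$ have prescribed signs, so each realized configuration identifies a face.

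The normals indexed by $I$ are linearly independent. Hence the same signs still occur after any sufficiently small perturbation of the affine functions $F_i$. Since there are finitely many configurations, those realized for all $C$ and all costs can be regarded as distinct faces of one *simple* arrangement, in which any $d$ hyperplanes meet in exactly one point and no $d+1$ meet.

We use the following facts, all of which can be found in Matoušek (2002, chapters 5, 6, and 11).

(A) A simple arrangement of $N\ge d$ hyperplanes has
$$\sum_{k\le d}\binom Nk\sum_{j\le d-k}\binom{N-k}j=\sum_{i\le d}2^i\binom Ni$$
faces. Each face has a vertex in its closure, and each vertex lies in the closure of $3^d$ faces.

(B) For fixed $d$, a polyhedron defined by $r$ inequalities in $\mathbb R^d$ has $O(r^{\lfloor d/2\rfloor})$ vertices (McMullen 1970).

(C) The *level* of a point is the number of hyperplanes strictly below it. Let $\kappa_d(N)$ be the largest number of vertices of one level in a simple arrangement of at most $N$ nonvertical hyperplanes in $\mathbb R^d$. Then $\kappa_d(N)=O(N^{d-c_d})$ for some $c_d>0$ (Alon et al. 1992).

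Estimating $\kappa_d$ is the $k$-set problem. The bound $\kappa_d(N)\le N^{d-1+o(1)}$ has long been conjectured, in the plane since Erdős et al. (1973).

## 3 Mathematical properties

We begin with the linear SVM in unrestricted dimension, turn to fixed dimension, and end with nonlinear kernels. Throughout we write
$$[t]=\min\{1,\max\{0,t\}\}.$$

### 3.1 Unrestricted dimension

Our first result is that the obvious bounds $3^N$ and $2^N$ are correct up to an absolute constant.

**Theorem 1.** *Let $N\ge6$ and consider the standard SVM.*

*(a) There is a set $S$ of at most $N$ affinely independent points in $\mathbb R^{N-1}$ with $L_1(S)\ge10^{-5}\,3^N$.*

*(b) There is a set of at most $N$ affinely independent points in $\mathbb R^{N-1}$ whose realized configurations have at least $10^{-5}\,2^N$ different sets of support vectors.*

The proof takes two steps.

#### 3.1.1 Simulation of a network

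**Definition 3.** A *network* with $m$ units consists of labels $y_1,\dots,y_m\in\{-1,1\}$ and real numbers $p_i$ and $A_{ij}$, $j<i$. On input $k>0$ it computes, in order,
$$t_i=p_ik+\sum_{j<i}A_{ij}\beta_j,\qquad \beta_i=[t_i]. \tag{4}$$
The input $k$ is *admissible* if no $t_i$ equals $0$ or $1$ and
$$0<k-\sum_{i:\,y_i=y}\beta_i<1\qquad\text{for } y=\pm1. \tag{5}$$

**Lemma 1.** *Given a network and finitely many admissible inputs, there are affinely independent points $x_1,\dots,x_m,x_+,x_-$ in $\mathbb R^{m+1}$, with labels $y_1,\dots,y_m,1,-1$, such that for each of these inputs the standard SVM realizes*
$$I=\{i:0<t_i<1\}\cup\{+,-\},\qquad J=\{i:t_i>1\}.$$

*Proof.* For $\varepsilon>0$ let $D$ be the symmetric matrix with
$$D_{ii}=\varepsilon^i,\qquad D_{ij}=D_{ji}=-\varepsilon^iA_{ij}\quad(j<i).$$
For $j<i$ we have $D_{ij}/\sqrt{D_{ii}D_{jj}}=-\varepsilon^{(i-j)/2}A_{ij}$, so $D$ is positive definite when $\varepsilon$ is small. It is then the Gram matrix of linearly independent vectors $a_1,\dots,a_m\in\mathbb R^{m+1}$ with last coordinate zero. Choose $v\in\mathbb R^{m+1}$ with
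$$v\cdot a_i=-\varepsilon^ip_i/2\qquad(i=1,\dots,m).$$
The last coordinate of $v$ is still free. For $\beta\in\mathbb R^m$ set $W=2kv+\sum\beta_ja_j$. Then $a_i\cdot W=\varepsilon^ig_i$, where
$$g_i=\beta_i-p_ik-\sum_{j<i}A_{ij}\beta_j-\sum_{j>i}\varepsilon^{j-i}A_{ji}\beta_j. \tag{6}$$

Fix one of the given inputs $k$, with its values $t_i$. Put $\beta_i=0$ if $t_i<0$ and $\beta_i=1$ if $t_i>1$. For the remaining indexes determine $\beta_i$ from the equations $g_i=0$.

At $\varepsilon=0$ these equations are triangular with unit diagonal. Their solution is the output of the network, and $g_i=\beta_i-t_i$ for every $i$. By continuity, for small $\varepsilon>0$ they have a solution such that

- the unknown $\beta_i$ lie in $(0,1)$;
- $g_i>0$ where $\beta_i=0$, and $g_i<0$ where $\beta_i=1$;
- inequalities (5) hold.

Fix an $\varepsilon$ that works for all the given inputs. Since $v\cdot W=2k\,v\cdot v-\frac12\sum\varepsilon^ip_i\beta_i$, we can take the last coordinate of $v$ nonzero and so large that $v\cdot W>0$ for all of them. Define
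$$x_i=y_i(v+a_i),\qquad x_+=v,\qquad x_-=-v.$$
The differences of these $m+2$ points span $\mathbb R^{m+1}$, so the points are affinely independent.

For the input $k$, let $\beta_\pm=k-\sum_{y_i=\pm1}\beta_i$. Both numbers lie in $(0,1)$ by (5). Each class now has total weight $k$. Hence, summing over all $m+2$ points,
$$\sum\beta_iy_i=0,\qquad \sum\beta_iy_ix_i=W.$$
Take $C=1/(v\cdot W)$, $\alpha=C\beta$, $w=CW$, and $b=0$. Then (1) holds. Moreover $F_+=F_-=0$ and $F_i=C\varepsilon^ig_i$, which gives (2). ∎

#### 3.1.2 A balanced network

It is easy to build a network that visits all $3^m$ states, but condition (5) must also hold. If the units behaved independently, the weight of each class would fluctuate by about $\sqrt m$, and only a vanishing fraction of the states would fall in a window of width 1. We therefore let each unsaturated unit correct part of the imbalance left by the units before it.

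We treat the two parts of Theorem 1 together. For part (a) let $\Sigma=\{0,*,1\}$ and $\mu=1/2$. For part (b) let $\Sigma=\{0,*\}$ and $\mu=1/4$. Let $q\ge1$ and $r_i=q-i+49$, and define the affine functions
$$\Delta_i=\sum_{j\le i}(\beta_j-\mu),\qquad \theta_i=\frac12-\frac{6\Delta_{i-1}}{r_{i-1}}, \tag{7}$$
with $\Delta_0=0$. A word $\sigma\in\Sigma^q$ determines numbers $\beta_1,\dots,\beta_q$ recursively:
$$\beta_i=0,\ \theta_i,\ \text{or } 1\qquad\text{according as}\qquad\sigma_i=0,\ *,\ \text{or } 1. \tag{8}$$

**Lemma 2.** *There is a real number $h$ such that at least $|\Sigma|^q/18$ words satisfy $0<\theta_i<1$ for all $i$ and $h-1<\Delta_q<h$.*

The proof is in the Appendix. Call these words *good*, and put $k_0=1+\mu q+h$. For every good word,
$$0<k_0-1-\sum_{i\le q}\beta_i<1. \tag{9}$$
In particular $k_0>1$.

Our network begins with two units, one of each label, for which $t=2k$. Their outputs equal 1 whenever $k>1/2$. In this range the argument of a later unit may therefore be any *affine* function of $k$ and of the earlier outputs.

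There follow $2q$ units, which we number $1,\dots,2q$. The first $q$ are positive and the others negative. For $i\le q$, let $\theta_i$ be the function of $\beta_1,\dots,\beta_{i-1}$ in (7), and let $\theta_{q+i}$ be the same function of $\beta_{q+1},\dots,\beta_{q+i-1}$. For a large constant $\Lambda$ set
$$t_1=\Lambda(k-k_0),\qquad t_{i+1}=\Lambda\,(t_i-2\beta_i+\theta_i). \tag{10}$$
By induction, $t_i$ is affine in $k,\beta_1,\dots,\beta_{i-1}$, as required.

Let $\sigma\in\Sigma^{2q}$ be the concatenation of two good words. We look for an input that puts the units in the states prescribed by $\sigma$. Substitute $\beta_i=0$, $t_i$, or $1$ according as $\sigma_i=0$, $*$, or $1$, and consider the linear system
$$t_i-2\beta_i+\theta_i=t_{i+1}/\Lambda\quad(i=1,\dots,2q),\qquad t_{2q+1}=0. \tag{11}$$
When $1/\Lambda$ is replaced by $0$, this system is triangular with diagonal entries $\pm1$. Its solution is
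$$t_i=-\theta_i,\quad \theta_i,\quad\text{or}\quad 2-\theta_i$$
in the three cases, and its $\beta_i$ are those that (8) assigns to the two words. Since the words are good, $t_i$ lies in $(-1,0)$, $(0,1)$, or $(1,2)$ respectively.

For large $\Lambda$ the solution of (11) is close to this one. It lies in the same open intervals, so $\beta_i=[t_i]$ for all $i$. On the input $k=k_0+t_1/\Lambda$, the network (10) thus computes exactly these values. As $\Lambda\to\infty$ we have $k\to k_0$, so (9) shows that $k$ is admissible. One value of $\Lambda$ serves for all the finitely many $\sigma$.

Lemma 1, with $m=2q+2$, now gives $2q+4$ points in $\mathbb R^{2q+3}$ that realize at least $|\Sigma|^{2q}/324$ configurations. When $\Sigma=\{0,*\}$, different words give different sets of support vectors. Finally take $q=\lfloor(N-4)/2\rfloor$. Then $2q\ge N-5$, and $324\cdot3^5<10^5$. This proves Theorem 1. ∎

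Because the points are affinely independent, (1) makes $\alpha$ a linear function of $w$. The path of $w$ itself therefore has at least $10^{-5}3^N$ linear pieces in part (a).

### 3.2 Fixed dimension

We now ask how far the bound of $n+1$ margin vectors limits the number of intervals. Our lower bounds count only intervals with $n+1$ margin vectors, on which the hyperplane does not move.

**Theorem 2.** *Let $n\ge2$ and $G\ge2$ be integers.*

*(a) There is a set $S$ of fewer than $4nG$ points in $\mathbb R^n$ which, for every cost ratio $\rho\in[1,2]$, realizes at least $G^n$ configurations with $n+1$ margin vectors.*

*(b) If $G$ is even, there are $(n+1)G+1$ points in $\mathbb R^n$, with individual costs, which realize at least $G^{n+1}$ configurations with $n+1$ margin vectors.*

**Theorem 3.** *Let $S$ consist of $N\ge n+1$ points in $\mathbb R^n$, $n\ge2$. With constants depending only on $n$:*

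*(a) for all costs, $L(S,\omega)\le\sum_{i\le n+1}2^i\binom Ni=O(N^{n+1})$;*

*(b) $\int_1^2L_\rho(S)\,d\rho=O(N^n)$;*

*(c) if $n=2$, then $L_1(S)=O(N^2)$;*

*(d) $L_1(S)=O(\kappa_{n+1}(N))$.*

Together with fact (C), these theorems give the last four rows of the table in section 1.

#### 3.2.1 Prescribing fixed hyperplanes

We first separate the conditions on the hyperplane from those on the multipliers. Let $z=(z_0,\dots,z_n)$ and $u=(z_1,\dots,z_{n-1})$. Given labels $y_i$, vectors $a_i\in\mathbb R^{n-1}$, and numbers $c_i$, define
$$g_i(z)=a_i\cdot u+c_i+\begin{cases}z_0&\text{if } y_i=-1,\\ z_n&\text{if } y_i=1.\end{cases} \tag{12}$$

**Lemma 3.** *Let $(I,J)$ be a configuration with $|I|=n+1$, and suppose that the linear parts of the $g_i$, $i\in I$, are independent. Suppose also that*

*(i) at some $z$, the function $g_i$ is zero for $i\in I$, negative for $i\in J$, and positive otherwise;*

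*(ii) there are numbers $\beta_i$, lying in $(0,\omega_i)$ for $i\in I$, equal to $\omega_i$ for $i\in J$, and zero otherwise, with*
$$\sum\beta_ia_i=0,\qquad\sum\beta_iy_i=0. \tag{13}$$

*Then the points $x_i=y_i(1+\varepsilon c_i,\ a_i)\in\mathbb R^n$ realize $(I,J)$ whenever $\varepsilon>0$ is small enough and the costs are close enough to $\omega$.*

*Proof.* With $z$ as in (i), put
$$\lambda=\Big(1-\varepsilon\,\frac{z_0+z_n}2\Big)^{-1},\qquad w=\lambda\,(1,\varepsilon u),\qquad b=\lambda\varepsilon\,\frac{z_n-z_0}2.$$
Substitution gives $F_i(w,b)=\lambda\varepsilon g_i(z)$, so for small $\varepsilon$ the $F_i$ have the required signs. The vectors $y_i(x_i,1)=(1+\varepsilon c_i,a_i,y_i)$, $i\in I$, are independent at $\varepsilon=0$, and hence for small $\varepsilon$. So the margin vectors are affinely independent.

Let $\beta_i$ equal the cost of point $i$ for $i\in J$, and zero outside $I\cup J$. Consider the $n$ equations
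$$\sum\beta_i\big(a_i-\varepsilon(1+\varepsilon c_i)u\big)=0,\qquad \sum\beta_iy_i=0$$
in the unknowns $\beta_i$, $i\in I$. At $\varepsilon=0$ and costs $\omega$ they have rank $n$ and are solved by the numbers in (ii). For small $\varepsilon$ and nearby costs they have a nearby solution, which satisfies the same strict bounds. Now $C=\lambda/\sum\beta_i(1+\varepsilon c_i)$ is positive, and $\alpha=C\beta$ satisfies (1) and (2). ∎

#### 3.2.2 One cost per class

We prove Theorem 2(a). The points form groups $0,\dots,n$. Each time one point of group $j$ crosses the margin, for $j\le n-2$, it drives the whole of group $j+1$ across the margin.

Group $0$ has $G$ negative points. Groups $1,\dots,n-1$ have $G$ positive points each, and group $n$ has $2nG$ positive points. For a small $\delta>0$, the function (12) of point $i$ in group $j$ is
$$\begin{aligned}
g_{0,i}&=z_0+i+(-1)^iGz_1,\\
g_{j,i}&=z_n+z_j+i\delta^j+(-1)^iGz_{j+1}\qquad(1\le j\le n-2),\\
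g_{n-1,i}&=z_n+z_{n-1}+i\delta^{n-1},\\
g_{n,i}&=z_n+i\delta^n.
\end{aligned} \tag{14}$$
We add $(n-1)G$ negative *ballast* points, with functions $z_0-l$ for $l=1,\dots,(n-1)G$. There are $(4n-1)G$ points in all.

Select an index $i_j$ in each group. The equations $g_{j,i_j}=0$ are triangular with unit diagonal. Solving them from $j=n$ down to $j=0$ gives $z_j=-i_j\delta^j+O(\delta^{j+1})$, and so
$$g_{j,i}(z)=(i-i_j)\delta^j+O(\delta^{j+1}).$$
Fix $\delta$ so small that, for every selection, this has the sign of $i-i_j$ and $z_0<0$. Condition (i) of Lemma 3 then holds. The set $I$ consists of the selected points, and $J$ consists of the ballast and the points with $i<i_j$.

For condition (ii), take numbers $s_j\in(i_j-1,i_j)$ and put
$$\beta_{0,i}=\rho\,[s_0-i+1],\qquad \beta_{j,i}=[s_j-i+1]\quad(j\ge1),$$
with $\beta=\rho$ on the ballast. These numbers satisfy the required bounds, and $\sum_i[s_j-i+1]=s_j$. On $[0,G]$ the function
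$$T(s)=\sum_{i=1}^G(-1)^{i+1}[s-i+1]$$
is the distance from $s$ to the nearest even integer. It maps each interval $(i-1,i)$ onto $(0,1)$ with slope $\pm1$. Equations (13) become
$$s_1=\rho\,G\,T(s_0),\qquad s_j=G\,T(s_{j-1})\quad(2\le j\le n-1), \tag{15}$$
$$s_n=\rho\big(s_0+(n-1)G\big)-(s_1+\dots+s_{n-1}). \tag{16}$$

Fix $\rho\in[1,2]$ and prescribe any $(i_0,\dots,i_{n-1})\in\{1,\dots,G\}^n$. For every $s_{n-1}\in(i_{n-1}-1,i_{n-1})$, equations (15) can be solved backward with each $s_j\in(i_j-1,i_j)$. The resulting values of $s_0$ fill an open interval.

On that interval (16) gives $0<s_n<2nG$. Moreover $s_n$ is an affine function of $s_0$ with slope $\rho(1\pm G\pm\dots\pm G^{n-1})$. The slope is nonzero, because the integer in parentheses is congruent to 1 modulo $G$. We can therefore choose $s_0$ so that $s_n$ is not an integer, and set $i_n=\lceil s_n\rceil$.

For each $\rho$ we have found $G^n$ configurations satisfying the hypotheses of Lemma 3. They are realized for all small $\varepsilon$ and all cost ratios in a neighborhood of $\rho$. Finitely many such neighborhoods cover $[1,2]$, so one $\varepsilon$, and hence one training set, serves for all ratios. ∎

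As an example, let $n=2$ and $\rho=1$. As $s_0$ runs from $0$ to $G$, the number $s_1=GT(s_0)$ sweeps the interval $[0,G]$ exactly $G$ times. Every point of group 0 thus shares the margin with every point of group 1 for some value of $C$.

#### 3.2.3 One cost per point

We prove Theorem 2(b). With individual costs, group $n-1$ can drive group $n$ across the margin as well. All groups now have $G$ points, with the same labels as before, and there is one negative ballast point. Put $\eta=1/(4nG)$ and use the following functions and costs.

| Group | Function | Cost |
|---|---|---|
| $0$ | $z_0+\big(i+(-1)^iGz_1\big)/\eta$ | $\eta$ |
| $1\le j\le n-2$ | $z_n+\big(z_j+i\delta^j+(-1)^iGz_{j+1}\big)/\eta$ | $\eta$ |
| $n-1$ | $z_n+(-1)^{i+1}\big(z_{n-1}+i\delta^{n-1}\big)/G$ | $G$ |
| $n$ | $z_n+i\delta^n$ | $1$ |
| ballast | $z_0+z_{n-1}/(G+2)$ | $G(G+2)/2$ |

Select any $(i_0,\dots,i_n)$. The equations $g_{j,i_j}=0$ are again triangular with nonzero diagonal. For small $\delta$ the signs are those of section 3.2.2, except that they are reversed for the even indexes of group $n-1$.

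Let $\beta_{j,i}$ be the cost times $[s_j-i+1]$, except at those even indexes, where it is the cost times $1-[s_{n-1}-i+1]$. Give the ballast point its full cost. In the coordinate $z_{n-1}$ of $\sum\beta_ia_i$, group $n-1$ contributes $s_{n-1}-G/2$ and the ballast contributes $G/2$. The total weight of group $n-1$ is $GT(s_{n-1})+G^2/2$. Equations (13) therefore read
$$s_j=GT(s_{j-1})\quad(1\le j\le n-1),\qquad s_n=G-GT(s_{n-1})+\eta\Big(s_0-\sum_{j=1}^{n-2}s_j\Big).$$
Choose $s_{n-1}\in(i_{n-1}-1,i_{n-1})$ with $G-GT(s_{n-1})=i_n-\frac12$, and solve backward for $s_{n-2},\dots,s_0$. The term containing $\eta$ is at most $1/4$ in absolute value, so $s_n\in(i_n-1,i_n)$. Lemma 3 applies to all $G^{n+1}$ selections. ∎

#### 3.2.4 Upper bounds

We prove Theorem 3. Part (a) follows from fact (A) of section 2.3. The other parts use the constraint $\sum\alpha_iy_i=0$. For a configuration, let $E_\pm$ and $V_\pm$ be the numbers of errors and of support vectors in the two classes. Recall that $|I|\le d=n+1$.

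**Average over the cost ratio.** The ratios $\rho\in[1,2]$ for which $(I,J)$ is realized form an interval, since (1) and (2) are linear in $(w,b,\alpha,C,\rho C)$. Each margin vector has $\alpha_i<2C$, so every such ratio satisfies
$$|E_+-\rho E_-|\le2d. \tag{17}$$
It follows that $|J|\le3E_-+2d$, and that the interval has length at most $\min\{1,4d/E_-\}$. This length is $O(1/(|J|+1))$.

We next count the configurations with $|J|<\ell$, where $2\le\ell\le2N+2$, by the sampling argument of Clarkson and Shor (1989). In the simple arrangement of section 2.3, each of their faces has in its closure a vertex at which fewer than $\ell$ of the $F_i$ are negative.

Keep each index independently with probability $1/\ell$, and form the polyhedron on which $F_i\ge0$ for all kept $i$. Each vertex just described is a vertex of this polyhedron with probability at least
$$\ell^{-d}(1-1/\ell)^{\ell-1}\ge\ell^{-d}/3.$$
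By fact (B) and the moments of the binomial distribution, the polyhedron has $O((N/\ell)^{\lfloor d/2\rfloor})$ vertices on average. By fact (A), there are thus $O(N^{\lfloor d/2\rfloor}\ell^{\lceil d/2\rceil})$ configurations with $|J|<\ell$.

Group the configurations according to the power of two $\ell$ with $\ell/2\le|J|+1<\ell$. We obtain
$$\int_1^2L_\rho(S)\,d\rho=O\Big(N^{\lfloor d/2\rfloor}\sum_\ell\ell^{\lceil d/2\rceil-1}\Big)=O(N^{d-1}),$$
because $d\ge3$ makes the sum geometrically increasing. This proves (b).

**Equal costs.** From now on $\rho=1$. Let $k$ be the common value of $\sum\alpha_i/C$ over either class. Then
$$E_\pm\le k\le V_\pm,\qquad (V_+-E_+)+(V_--E_-)\le d. \tag{18}$$

Hyperplane $i$ has equation $b=y_i-w\cdot x_i$. Taking $b$ as the vertical coordinate, it lies strictly below $(w,b)$ exactly when $y_iF_i>0$, and a small perturbation preserves this description. If the positive class has $N_+$ points, the face of a realized configuration therefore has level $N_+-V_++E_-$. By (18), this lies between $N_+-d$ and $N_+$.

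A vertex in the closure of the face then has level between $N_+-2d$ and $N_+$. Hence
$$L_1(S)\le3^d(2d+1)\,\kappa_d(N),$$
which proves (d).

**Equal costs in the plane.** Let $n=2$. At most five sign patterns occur with $w=0$, and we set them aside. As in section 2.3, the other sign patterns survive a small perturbation of the points. We may therefore assume that no two segments joining points of $S$ are parallel.

Given $w\ne0$, list each class in increasing order of $y_iw\cdot x_i$. However ties are broken, the errors and the support vectors of each class are the initial segments of lengths $E_\pm$ and $V_\pm$. By (18), these four lengths are within 3 of $k$. So there are $O(N)$ possible quadruples of lengths, and each integer occurs in $O(1)$ of them.

Rotate $w$ through a full turn. The lists change at most $N(N-1)$ times, each time by an exchange of two adjacent points. An exchange alters one initial segment, and hence the configuration associated with only $O(1)$ quadruples. The total is $O(N)+O(N^2)$. This proves (c) and completes the proof of Theorem 3. ∎

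### 3.3 Extension to nonlinear kernels

For a kernel $K$, Definition 1 is applied to the feature points.

**Upper bounds.** The bounds $3^N$ and $2^N$ hold for every kernel. If the feature space has finite dimension, Theorem 3 holds with $n$ replaced by that dimension. We do not claim Theorem 2 for a prescribed nonlinear kernel, whose feature points cannot be placed freely.

**Gaussian and polynomial kernels.** *Theorem 1, with inputs in $\mathbb R^{N-1}$, also holds for the Gaussian kernel of any width and for the kernel $(1+x\cdot x')^p$ of any degree $p\ge1$.*

To see this, start from the points of Theorem 1. Their finitely many configurations constructed above have $I\ne\emptyset$. Since system (3) is nonsingular and the inequalities in (2) are strict, these configurations remain realized when the matrix of products $x_i\cdot x_j$ is slightly changed.

Because $\sum\alpha_iy_i=0$, adding terms of the form $f_i+f_j$ to this matrix only changes $b$. Multiplying it by a positive number only rescales $\alpha$ and $C$. Now, as $\lambda\to0^+$,
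$$\frac{\exp(-\lambda\|x_i-x_j\|^2/2)-1}{\lambda}\to x_i\cdot x_j-\frac{\|x_i\|^2+\|x_j\|^2}2,\qquad \frac{(1+\lambda x_i\cdot x_j)^p-1}{p\lambda}\to x_i\cdot x_j.$$
It therefore suffices to shrink the points toward the origin. For both kernels, affinely independent inputs have affinely independent feature points.

## 4 Conclusions

We have studied the number of intervals into which the regularization parameter is divided by the changes of the support vectors. In dimension $N-1$, the standard SVM can pass through a constant fraction of all configurations, and through a constant fraction of all subsets of the training set as sets of support vectors. This holds for the linear, polynomial, and Gaussian kernels. Any algorithm that lists the pieces of the path thus needs $\Omega(3^N)$ steps in the worst case.

For the standard linear SVM with $n\ge2$ and at most $N$ points, $N\ge8n$, Theorems 2 and 3 give
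$$\Big\lfloor\frac N{4n}\Big\rfloor^n\ \le\ \max_SL_1(S)\ \le\ \Big(\frac{2eN}{n+1}\Big)^{n+1}.$$
Linear growth therefore fails already in the plane, where the exact order is $N^2$. For every fixed $n\ge2$ the exact order is $N^n$ on average over the cost ratio in $[1,2]$, and $N^{n+1}$ with individual costs.

We have not determined the exact order for equal costs and $n\ge3$. By Theorem 3(d), the exponent is $n$ if the conjectured bound on $k$-sets holds in dimension $n+1$, and any construction with a larger exponent would refute that bound.

All our examples use widely separated scales, and they say nothing about typical data. For the Lasso, Li and Singer (2018) showed that small random perturbations destroy exponentially long paths when there are at least as many observations as variables.

## Appendix

Here we prove Lemma 2. Draw the letters of $\sigma$ independently and uniformly from $\Sigma$. Recursion (8) makes sense whether or not $\theta_i$ lies in $(0,1)$. Condition on the first $i-1$ letters, and write $\Delta=\Delta_{i-1}$ and $\gamma=6/r_{i-1}\le1/8$.

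If $\Sigma=\{0,*,1\}$, then $\Delta_i$ is equally likely to be $\Delta-\frac12$, $(1-\gamma)\Delta$, or $\Delta+\frac12$. Its conditional second moment is
$$\tfrac23\Delta^2+\tfrac13(1-\gamma)^2\Delta^2+\tfrac16.$$
If $\Sigma=\{0,*\}$, then $\Delta_i$ is equally likely to be $\Delta-\frac14$ or $(1-\gamma)\Delta+\frac14$. Its conditional second moment is
$$\big(1-\gamma+\tfrac12\gamma^2\big)\Delta^2-\tfrac14\gamma\Delta+\tfrac1{16}\ \le\ \big(1-\gamma+\tfrac34\gamma^2\big)\Delta^2+\tfrac18,$$
where we used $(\gamma\Delta/2+1/4)^2\ge0$.

In both cases the moment is at most $(1-\gamma/3)\Delta^2+\frac16$. Since
$$1-\frac\gamma3=1-\frac2{r_{i-1}}\le\Big(\frac{r_i}{r_{i-1}}\Big)^2,$$
the sequence
$$Y_i=\frac{\Delta_i^2}{r_i^2}+\sum_{j=i+1}^q\frac1{6r_j^2}\qquad(i=0,\dots,q)$$
is a nonnegative supermartingale. Its initial value satisfies
$$Y_0\le\frac16\sum_{r\ge49}\frac1{r^2}\le\frac1{288}.$$
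By the maximal inequality for nonnegative supermartingales, the probability that some $Y_i$ reaches $1/144$ is at most $1/2$.

At least half of the words therefore satisfy $|\Delta_i|<r_i/12$ for all $i$. For these words (7) gives $0<\theta_i<1$, and $|\Delta_q|<49/12$. The interval $(-49/12,49/12)$ is covered by nine open intervals of length 1. One of them contains $\Delta_q$ for at least $|\Sigma|^q/18$ of these words. ∎

## References

Alon, N., Bárány, I., Füredi, Z., and Kleitman, D. J. 1992. Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing* 1, 189–200.

Amenta, N., and Ziegler, G. M. 1999. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223, 57–90.

Bach, F. R., Heckerman, D., and Horvitz, E. 2006. Considering cost asymmetry in learning classifiers. *Journal of Machine Learning Research* 7, 1713–1741.

Clarkson, K. L., and Shor, P. W. 1989. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4, 387–421.

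Cortes, C., and Vapnik, V. 1995. Support-vector networks. *Machine Learning* 20, 273–297.

Erdős, P., Lovász, L., Simmons, A., and Straus, E. G. 1973. Dissection graphs of planar point sets. In *A Survey of Combinatorial Theory*, 139–149. North-Holland.

Gärtner, B., Jaggi, M., and Maria, C. 2012. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3, 168–195.

Hastie, T., Rosset, S., Tibshirani, R., and Zhu, J. 2004. The entire regularization path for the support vector machine. *Journal of Machine Learning Research* 5, 1391–1415.

Jaggi, M. 2013. An equivalence between the Lasso and support vector machines. arXiv:1303.1152.

Li, Y., and Singer, Y. 2018. The well tempered Lasso. *Proc. ICML*. arXiv:1806.03190.

Mairal, J., and Yu, B. 2012. Complexity analysis of the Lasso regularization path. *Proc. ICML*. arXiv:1205.0079.

Matoušek, J. 2002. *Lectures on Discrete Geometry*. Springer.

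McMullen, P. 1970. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 179–184.

Pontil, M., and Verri, A. 1998. Properties of support vector machines. *Neural Computation* 10, 955–974.

Rörig, T., Witte, N., and Ziegler, G. M. 2009. Zonotopes with large 2D-cuts. *Discrete & Computational Geometry* 42, 527–541.

Telgarsky, M. 2016. Benefits of depth in neural networks. *Proc. COLT*.

Xie, X., and Seung, H. S. 2003. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation* 15, 441–454.
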